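# A Short Proof of the Rate of Convergence of the Augmented Lagrangian Method under the Jacobian Uniqueness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of two theorems of Zhang, Zhang and Wu on the augmented Lagrangian method for twice continuously differentiable nonlinear programs satisfying the Jacobian uniqueness conditions at a primal-dual pair $(\bar x,\bar y)$. When the penalty parameter $c$ is large and the multiplier estimate $y$ makes $\|y-\bar y\|/c$ small, the augmented Lagrangian has a unique minimizer in a fixed ball around $\bar x$, and the resulting primal and dual errors are $O(\|y-\bar y\|/c)$. For nondecreasing penalty parameters and exact minimization over this ball, the asymptotic Q-linear ratio of the multipliers is bounded in terms of the eigenvalues of the Hessian of the value function. The proof treats each subproblem as the augmented Lagrangian of a perturbed problem, taken at the exact multiplier of that problem.

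*Mathematics subject classification:* 90C30.

*Key words:* Augmented Lagrangian method, Jacobian uniqueness conditions, Perturbed problem, Rate of convergence, Value function.

## 1. Introduction

We study the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

whose data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^q$ and $g:\mathbb R^n\to\mathbb R^l$ are of class $C^2$ near a feasible point $\bar x$. To handle both kinds of constraints at once, put $m=q+l$ and

$$G=(h,g),\qquad y=(\mu,\lambda),\qquad K=\{0\}\times\mathbb R^l_-,\qquad Q=\mathbb R^q\times\mathbb R^l_+ .$$

The constraints then read $G(x)\in K$, and the Lagrangian is $L(x,y)=f(x)+y^\top G(x)$.

The augmented Lagrangian method (ALM) goes back to Hestenes [9] and Powell [12], and its form for inequalities to Rockafellar [13]. With $\Pi$ denoting the projection onto $Q$, the augmented Lagrangian is

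$$L_c(x,y)=f(x)+\varphi_c\big(G(x),y\big),\qquad \varphi_c(s,y)=\frac{\|\Pi(y+cs)\|^2-\|y\|^2}{2c}.$$

The local version of the method runs as follows.

**Step 0.** Choose $y^0\in\mathbb R^m$ and $c_0>0$, and let $k=0$.

**Step 1.** Let $x^{k+1}$ minimize $L_{c_k}(\cdot,y^k)$ over a fixed ball around $\bar x$.

**Step 2.** Put $y^{k+1}=\Pi\big(y^k+c_kG(x^{k+1})\big)$.

**Step 3.** Choose $c_{k+1}\ge c_k$, increase $k$ by one, and return to Step 1.

Error estimates proportional to $1/c$ were obtained by Polyak and Tret'yakov [11] and Bertsekas [1]. For equality constraints, the standard statements are [2, Propositions 2.4 and 2.7], the second of which expresses the ratio constant through the value function. Zhang, Zhang and Wu [17, Theorems 3.1 and 4.2] worked out the corresponding results for (1.1) under the Jacobian uniqueness conditions. Linear convergence is also known without strict complementarity [3, 4, 10, 16], and even without a constraint qualification [6, 8]. We do not pursue those weaker hypotheses.

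The proofs in [2, 17] apply an implicit function theorem along a compact interval of values of $1/c$. They bound the inverse of a matrix depending on $c$, integrate the derivative of the implicit function, and reach the value function through block-matrix inversions. We prove both theorems of [17] without any of these steps. Let $X(u)$ and $Y(u)$ be the local solution and multiplier of the problem with constraints $G(x)+u\in K$. Then one step of ALM is

$$\text{solve}\quad Y(u)+cu=y^k\quad\text{for }u,\qquad x^{k+1}=X(u),\qquad y^{k+1}=Y(u). \tag{1.2}$$

Since $X$ and $Y$ do not depend on $c$, the rates can be read off from (1.2). The only tools needed are two applications of the ordinary implicit function theorem, convexity at a single value of $c$, and the spectral theorem.

The ingredients are classical. Shifting the constraints is Powell's idea [12]. Relation (1.2) is the geometric interpretation of the method in [2, Section 2.2.1], and the scaled variables of Section 3 also come from [2]. The maps $X$ and $Y$ are those of Fiacco's sensitivity theorem [7]. Monotonicity in $c$ is a standard way to pass from one penalty parameter to all larger ones at an exact multiplier; see [14] and [8, Proposition 3.3]. Rockafellar [15] likewise works from convexity at one threshold parameter, and goes on to a local dual problem and the proximal point algorithm. Our contribution is to apply the monotonicity argument to all the perturbed problems at once. This turns (1.2) into a complete proof, covering inequalities, uniqueness in a fixed ball, and multiplier errors as large as a constant times $c$.

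Section 2 relates the subproblems to the perturbed problems. Section 3 gives the $1/c$ estimate, and Section 4 gives the ratio constant.

## 2. Properties of the Augmented Lagrangian under Perturbation

Norms are Euclidean or spectral, $\mathbf B_r(\cdot)$ is a closed ball, and $\mathcal J$ denotes a Jacobian. All balls around $\bar x$ are taken inside the region where the data are $C^2$. For $u\in\mathbb R^m$, consider

$$\min\ f(x)\quad\text{s.t.}\quad G(x)+u\in K. \tag{$P_u$}$$

A Karush–Kuhn–Tucker (KKT) pair of $(P_u)$ is a pair $(x,z)$ such that

$$\nabla_xL(x,z)=0,\qquad G(x)+u\in K,\qquad z\in Q,\qquad z^\top\big(G(x)+u\big)=0. \tag{2.1}$$

Let $J=\{i:G_i(\bar x)=0\}$, which includes all the equality indices.

**Definition 2.1.** *The Jacobian uniqueness conditions hold at $(\bar x,\bar y)$, where $\bar y=(\bar\mu,\bar\lambda)$, if*

*(i) $(\bar x,\bar y)$ is a KKT pair of $(P_0)$;*

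*(ii) the matrix $A=\mathcal JG_J(\bar x)$ has linearly independent rows;*

*(iii) $\bar\lambda-g(\bar x)>0$ componentwise;*

*(iv) the matrix $M=\nabla^2_{xx}L(\bar x,\bar y)$ satisfies $d^\top Md>0$ for every nonzero $d$ in the critical cone*

$$\{d:\ \mathcal Jh(\bar x)d=0,\ \ \nabla g_j(\bar x)^\top d\le0\text{ whenever }g_j(\bar x)=0,\ \ \nabla f(\bar x)^\top d\le0\}.$$

These conditions are assumed from now on. Since $\nabla f(\bar x)=-A^\top\bar y_J$, the critical cone contains $\ker A$. Hence

$$d^\top Md>0\qquad\text{if } Ad=0,\ d\neq0. \tag{2.2}$$

We need three identities, valid for every $c>0$. First, a componentwise check gives

$$s\in K,\ \ z\in Q,\ \ z^\top s=0\quad\Longleftrightarrow\quad z=\Pi(z+cs), \tag{2.3}$$

and in this case $\varphi_c(s,z)=0$. Second, completing the square gives

$$\varphi_c(s,z)=\max_{w\in Q}\Big\{w^\top s-\frac{\|w-z\|^2}{2c}\Big\}, \tag{2.4}$$

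with the maximum attained at $w=\Pi(z+cs)$. Thus $\varphi_c(s,z)$ is nondecreasing in $c$, and it is nonpositive for $s\in K$. Third, directly from the definition,

$$L_c(x,z+cu)=f(x)+\varphi_c\big(G(x)+u,z\big)-z^\top u-\frac c2\|u\|^2 . \tag{2.5}$$

Up to a constant, therefore, $L_c(\cdot,z+cu)$ is the augmented Lagrangian of $(P_u)$ at the multiplier $z$.

**Lemma 2.1.** *Let $c>0$ and $y=z+cu$. Then $(x,z)$ is a KKT pair of $(P_u)$ if and only if*

$$\nabla_xL_c(x,y)=0\quad\text{and}\quad z=\Pi\big(y+cG(x)\big).$$

*Proof.* By (2.3), the last three conditions in (2.1) are equivalent to $z=\Pi(y+cG(x))$. Moreover, $\nabla_xL_c(x,y)=\nabla_xL\big(x,\Pi(y+cG(x))\big)$. □

The next lemma is part of the sensitivity theorem [7]; we include its proof.

**Lemma 2.2.** *There are $r>0$, a neighborhood $V$ of $(\bar x,\bar y)$, and a $C^1$ map $(X,Y)$ on a neighborhood of $\mathbf B_r(0)$ such that, for $\|u\|\le r$, the pair $(X(u),Y(u))$ is the only KKT pair of $(P_u)$ in $V$. It satisfies $(X(0),Y(0))=(\bar x,\bar y)$ and*

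$$G_J(X(u))+u_J=0,\qquad Y_i(u)=0\quad(i\notin J). \tag{2.6}$$

*Proof.* For $(x,z,u)$ near $(\bar x,\bar y,0)$ we have $G_i(x)+u_i<0$ for $i\notin J$ and, by (iii), $z_i>0$ for the inequality indices in $J$. There (2.1) is equivalent to

$$\nabla f(x)+\mathcal JG_J(x)^\top z_J=0,\qquad G_J(x)+u_J=0,\qquad z_i=0\quad(i\notin J).$$

At $(\bar x,\bar y,0)$, the Jacobian of the first two equations in $(x,z_J)$ sends $(d,w)$ to $(Md+A^\top w,\ Ad)$. If this vector vanishes, then $d^\top Md=0$, so $d=0$ by (2.2) and $w=0$ by (ii). The implicit function theorem now gives the assertion. □

The following proposition is the main step.

**Proposition 2.1.** *There are $a>0$ and $\varepsilon_0>0$ such that, after decreasing $r$ if necessary, the following holds. For all $\|u\|\le r$ and all $c\ge a$, the point $X(u)$ is the unique minimizer of $L_c(\cdot,Y(u)+cu)$ over $\mathbf B_{\varepsilon_0}(\bar x)$.*

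*Proof.* Fix $a>0$ such that $M+aA^\top A$ is positive definite (Debreu [5]). Such an $a$ exists: otherwise there are unit vectors $d_k$ with $d_k^\top Md_k+k\|Ad_k\|^2\le0$, and a cluster point of them violates (2.2).

By (iii), for $(x,y)$ near $(\bar x,\bar y)$,

$$L_a(x,y)=f(x)+\frac{\|y_J+aG_J(x)\|^2-\|y\|^2}{2a}.$$

The Hessian of this function in $x$ is continuous and equals $M+aA^\top A$ at $(\bar x,\bar y)$. Hence, for some $\varepsilon_0>0$, the function $L_a(\cdot,y)$ is strictly convex on $\mathbf B_{\varepsilon_0}(\bar x)$ whenever $\|y-\bar y\|\le\varepsilon_0$. Decrease $r$ so that $\|X(u)-\bar x\|<\varepsilon_0$ and $\|Y(u)+au-\bar y\|\le\varepsilon_0$ for $\|u\|\le r$.

Fix such a $u$ and put

$$\Phi_c(x)=f(x)+\varphi_c\big(G(x)+u,Y(u)\big).$$

By (2.5), $\Phi_c$ differs from $L_c(\cdot,Y(u)+cu)$ by a constant. In particular, $\Phi_a$ is strictly convex on the ball, and it is stationary at $X(u)$ by Lemma 2.1. For $c\ge a$ and every $x\ne X(u)$ in the ball, we obtain

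$$\Phi_c(x)\ \ge\ \Phi_a(x)\ >\ \Phi_a(X(u))\ =\ f(X(u))\ =\ \Phi_c(X(u)). \tag{2.7}$$

The first inequality comes from (2.4), and the two equalities come from (2.3). □

**Remark 2.1.** It matters that convexity is used only at $c=a$. Take $f(x)=x_1^2$ and the single constraint $h(x)=x_2+x_1^2=0$. The Jacobian uniqueness conditions hold at $\bar x=0$, $\bar y=0$, yet

$$\frac{\partial^2L_c}{\partial x_1^2}\big((0,x_2),0\big)=2+2cx_2<0\qquad\text{for }x_2<-1/c .$$

So there is no fixed ball on which $L_c(\cdot,\bar y)$ is convex for all large $c$. The uniform positive definiteness asserted in [17, Proposition 2.1], and used there to obtain uniqueness, therefore fails in general. Inequality (2.7) supplies uniqueness without it.

## 3. The Rate of Convergence of the Method

For $c^*>0$ and $\delta>0$, let

$$D(c^*,\delta)=\{(y,c):\ \|y-\bar y\|\le\delta c,\ \ c\ge c^*\}.$$

The following is [17, Theorem 3.1], with the estimate valid on the boundary of $D(c^*,\delta)$ as well.

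**Theorem 3.1.** *Suppose that the Jacobian uniqueness conditions hold at $(\bar x,\bar y)$. There are positive constants $c^*,\delta,\varepsilon,\beta$ such that, for every $(y,c)\in D(c^*,\delta)$, the problem*

$$\min\ L_c(x,y)\quad\text{s.t.}\quad x\in\mathbf B_\varepsilon(\bar x) \tag{3.1}$$

*has exactly one solution $x(y,c)$. The map $x(\cdot,\cdot)$ is $C^1$ on $\operatorname{int}D(c^*,\delta)$. With $\tilde y(y,c)=\Pi\big(y+cG(x(y,c))\big)$, we have*

$$\big\|\big(x(y,c),\tilde y(y,c)\big)-(\bar x,\bar y)\big\|\le\frac\beta c\,\|y-\bar y\|\qquad\text{on }D(c^*,\delta). \tag{3.2}$$

*Proof.* Take $a,\varepsilon_0,r$ from Proposition 2.1, and let $\kappa>0$ be a Lipschitz constant of $(X,Y)$ on $\mathbf B_r(0)$. With $t=1/c$ and $\eta=(y-\bar y)/c$, the equation $Y(u)+cu=y$ becomes

$$u+t\big(Y(u)-\bar y\big)=\eta. \tag{3.3}$$

This holds at $(u,\eta,t)=(0,0,0)$, where the Jacobian of the left side in $u$ is the identity. By the implicit function theorem, there is $\delta>0$ such that (3.3) has a $C^1$ solution $u(\eta,t)$, with $\|u\|<r$, on a neighborhood of $\{\|\eta\|\le\delta,\ |t|\le\delta\}$. Set

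$$c^*=\max\{a,\ 2\kappa,\ 1/\delta\},\qquad\varepsilon=\varepsilon_0,\qquad\beta=2\kappa .$$

For $(y,c)\in D(c^*,\delta)$, the vector $u=u(\eta,t)$ is defined and $y=Y(u)+cu$. By Proposition 2.1, the unique solution of (3.1) is $x(y,c)=X(u)$, which is $C^1$ in $(y,c)$. By Lemma 2.1, $\tilde y(y,c)=Y(u)$.

Finally, (3.3) gives $\|u\|\le\|\eta\|+t\kappa\|u\|\le\|\eta\|+\frac12\|u\|$. Therefore

$$\|(X(u),Y(u))-(\bar x,\bar y)\|\le\kappa\|u\|\le2\kappa\|\eta\|,$$

which is (3.2). □

## 4. Asymptotic Convergence Rate of the Multipliers

Define the value function by $p(u)=f(X(u))$ for $\|u\|<r$. It is the optimal value of $(P_u)$ restricted to $\mathbf B_{\varepsilon_0}(\bar x)$. Indeed, every feasible $x$ in this ball satisfies $f(x)\ge\Phi_a(x)\ge f(X(u))$, by (2.4) and (2.7).

**Lemma 4.1.** *For $\|u\|<r$ we have $\nabla p(u)=Y(u)$. In particular, $p$ is $C^2$.*

*Proof.* By the chain rule, (2.1) and (2.6),

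$$\nabla p(u)=\mathcal JX(u)^\top\nabla f(X(u))=-\sum_{i\in J}Y_i(u)\,\nabla_u\big[G_i(X(u))\big]=\sum_{i\in J}Y_i(u)\,\nabla_u u_i=Y(u).\qquad\square$$

It follows that the matrix

$$H(u)=\int_0^1\nabla^2p(su)\,ds$$

is symmetric and continuous in $u$, with $H(0)=\nabla^2p(0)$ and $Y(u)-\bar y=H(u)u$.

In the rest of this section, $c^*,\delta,\varepsilon,\beta$ may be any constants for which the conclusions of Theorem 3.1 hold, not only those built in its proof. The next result takes the place of the matrix formulas in [17, Lemma 4.2, Corollary 4.1 and Theorem 4.1], which we do not need.

**Theorem 4.1.** *Suppose that the Jacobian uniqueness conditions hold at $(\bar x,\bar y)$. For $(y,c)\in D(c^*,\delta)$, write $\tilde y=\tilde y(y,c)$ and $u=(y-\tilde y)/c$. Then*

$$\|u\|\le\Big(1+\frac\beta{c^*}\Big)\frac{\|y-\bar y\|}{c}. \tag{4.1}$$

*Moreover, there is $\delta_0\in(0,\delta]$ such that, whenever $c\ge c^*$ and $\|y-\bar y\|<\delta_0c$,*

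$$\tilde y-\bar y=H(u)u,\qquad y-\bar y=\big(cI+H(u)\big)u. \tag{4.2}$$

*Proof.* The triangle inequality and (3.2) give (4.1). By (3.2) and (4.1), a sufficiently small $\delta_0$ ensures that $\|u\|<r$, that $(x(y,c),\tilde y)\in V$, and that $x(y,c)$ is interior to $\mathbf B_\varepsilon(\bar x)$. Then $x(y,c)$ is stationary for $L_c(\cdot,y)$, so $\tilde y=Y(u)$ by Lemmas 2.1 and 2.2. This gives the first identity in (4.2), and adding $cu$ gives the second. □

**Theorem 4.2.** *Suppose that the Jacobian uniqueness conditions hold at $(\bar x,\bar y)$. Let $e_1\le\dots\le e_m$ be the eigenvalues of $\nabla^2p(0)$, and let*

$$\bar c>\max\{c^*,\,-2e_1\}. \tag{4.3}$$

*There is $\delta_1\in(0,\delta]$ such that, if*

$$\|y^0-\bar y\|<\delta_1c_0\qquad\text{and}\qquad\bar c\le c_k\le c_{k+1}\quad(k\ge0),$$

*then the iterates $x^{k+1}=x(y^k,c_k)$ and $y^{k+1}=\tilde y(y^k,c_k)$ are well defined and converge to $\bar x$ and $\bar y$.*

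*Assume in addition that $y^k\ne\bar y$ for all $k$. If $c_\infty=\lim_kc_k$ is finite, then*

$$\limsup_{k\to\infty}\frac{\|y^{k+1}-\bar y\|}{\|y^k-\bar y\|}\le\max_{1\le i\le m}\Big|\frac{e_i}{c_\infty+e_i}\Big|. \tag{4.4}$$

*If $c_k\to\infty$, then*

$$\lim_{k\to\infty}\frac{\|y^{k+1}-\bar y\|}{\|y^k-\bar y\|}=0. \tag{4.5}$$

*Proof.* Condition (4.3) gives $|e_i|<\bar c+e_i$ for all $i$. By continuity, there are $\rho\in(0,1)$ and $r_1\in(0,r)$ such that, for $\|u\|\le r_1$, every eigenvalue $e$ of $H(u)$ satisfies $\bar c+e>0$ and $|e|\le\rho(\bar c+e)$. For these $u$ and all $c\ge\bar c$, the matrix

$$T(u,c)=H(u)\big(cI+H(u)\big)^{-1}$$

exists and is symmetric, with eigenvalues $e/(c+e)$. Hence $\|T(u,c)\|\le\rho$.

Choose $\delta_1\in(0,\delta_0]$ with $(1+\beta/c^*)\delta_1\le r_1$. If $\|y^k-\bar y\|<\delta_1c_k$, then the next iterate is defined, and Theorem 4.1 gives

$$y^{k+1}-\bar y=T(u^k,c_k)\,(y^k-\bar y),\qquad u^k=\frac{y^k-y^{k+1}}{c_k}\in\mathbf B_{r_1}(0). \tag{4.6}$$

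Thus $\|y^{k+1}-\bar y\|\le\rho\|y^k-\bar y\|<\delta_1c_{k+1}$. By induction, (4.6) holds for all $k$, and $y^k\to\bar y$. Then $x^k\to\bar x$ by (3.2), and $u^k\to0$ by (4.1).

Consequently $H(u^k)\to\nabla^2p(0)$. If $c_\infty$ is finite, then $T(u^k,c_k)\to T(0,c_\infty)$, whose norm is the right side of (4.4). If $c_k\to\infty$, then $T(u^k,c_k)\to0$. Taking norms in (4.6) proves (4.4) and (4.5). □

Theorem 4.2 contains [17, Theorem 4.2], which assumes $\bar c>\max\{c^*,2\max_i|e_i|\}$. The weaker threshold (4.3) is the one used for equality constraints in [2, Proposition 2.7].
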